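# Additive Approximations of Many-Objective Block Functions: The Density Estimator With and Without Crossover

Claude

*Autonomous unpublished manuscript*

## Abstract

The density estimator of SPEA2 is meant to spread a small population over a large Pareto front. Existing proofs that it does so concern two objectives. We study the steady-state algorithm for any even number $m$ of objectives on block functions, a class of separable problems without dominated solutions that contains many-objective OneMinMax.

With one-point crossover and protection of one best individual per objective, the algorithm finds an additive $\alpha\delta$-approximation of OneMinMax in expected time polynomial in the problem size $n$ and the population size. It needs only $m$ more individuals than the smallest $\delta$-approximation. Here $\alpha=O(\log m)$ for the maximum metric and $\alpha=O(\sqrt m\log m)$ for the Euclidean metric. For the Euclidean metric the protection can be dropped if the population size is constant, or if mutation flips single bits and crossover is suitably rare.

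Without crossover the population can jam, already for four objectives. For every constant approximation factor there is a constant population size at which the expected time is $n^{\Omega(n)}$ for infinitely many $n$.

## 1 Introduction

The number of optimal trade-offs in a multi-objective problem grows quickly with the number of objectives. A multi-objective evolutionary algorithm (MOEA) with a population of fixed size can store only a few of them. Its success therefore depends on a diversity mechanism that distributes the population over the Pareto front.

Horoba and Neumann [7] compared two such mechanisms by runtime analysis. The $\varepsilon$-dominance approach [9] divides the objective space into boxes, whose size has to be chosen correctly. The density estimator of SPEA2 [16] has no such parameter and removes the individual with the closest neighbors. They called the resulting steady-state algorithm RADEMO. Their main technical lemma shows that small mutations suffice for it to spread a population along a line.

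Later work has sharpened this picture for two objectives. Approximation guarantees on OneMinMax are known for variants of NSGA-II [14] and for NSGA-III [5]. Several popular MOEAs approximate the large-front function of [7] efficiently [10]. Closest to the present paper is the work of Alghouass, Doerr, Krejca, and Lagmah [1]. They prove that the steady-state SPEA2 with one-bit mutation and population size $\mu\le n/3$ spreads optimally on bi-objective OneMinMax in expected time $O(\mu^2n\log\mu\log n)$.

Much less is known for more objectives, where small populations matter most. The runtime bounds for SPEA2 in [13] require room for the whole front, and the approximation results for NSGA-II in [17] are negative. We know of no earlier approximation guarantee for the density estimator on a front of dimension two or more that does not fit into the population.

This paper proves such guarantees and shows that they depend on crossover. We consider block functions, which include the $m$-objective OneMinMax. All their search points are Pareto-optimal, so only the diversity mechanism is being tested.

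- With one-point crossover, and with one best individual per objective protected, RADEMO comes within a factor depending only on $m$ of the best covering of the front by $\mu-m$ points. This holds from every initial population. The expected time is polynomial in $n$ and $\mu$ on OneMinMax, and on all block functions if the maximum metric is used or $m$ is constant (Theorem 1).
- The unmodified Euclidean selection of SPEA2 achieves the same quality in expected polynomial time if $\mu$ is constant (Theorem 2). On OneMinMax it does so for all $\mu$, given one-bit mutation and a suitably small crossover probability (Theorem 3).
- Without crossover, there are populations on 4-objective OneMinMax that miss any prescribed constant factor and that short mutations cannot change (Theorem 4). For suitable constant $\mu$, omitting crossover raises the expected time from polynomial to $n^{\Omega(n)}$ for infinitely many $n$ (Theorem 5). With one-bit mutation and unequal blocks, a randomly initialized run jams with constant probability (Theorem 6).

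Exponential speed-ups through crossover were known for multi-objective royal road functions designed for this purpose [3, 11]. Here one arises, in expected time, on OneMinMax.

Three ingredients come from earlier work. Recombining extreme solutions to fill a bi-objective front is an idea of Qian, Yu, and Zhou [12]. The comparison of packing and covering radii is standard in clustering [6]. Sparse jammed packings were discovered by Böröczky [2], and we use a theorem of Kahle [8] about them.

Section 2 defines the algorithms and functions. Section 3 proves the approximation guarantees. Section 4 shows how the algorithm fails when one of its components is missing. Section 5 summarizes the results and their limits.

## 2 Definitions and Algorithms

We maximize functions $f\colon\{0,1\}^n\to\mathbb R^m$. A search point $x$ *dominates* $y$ if $f(x)\ge f(y)$ componentwise and $f(x)\ne f(y)$. A population is a multiset of search points.

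A population $P$ is an additive *$\delta$-approximation* if for every search point $y$ some $x\in P$ satisfies $f_i(x)+\delta\ge f_i(y)$ for all $i$. It is a *$\delta$-cover* if for every $y$ some $x\in P$ satisfies $\|f(x)-f(y)\|_\infty\le\delta$. Every $\delta$-cover is a $\delta$-approximation. We write $M_\delta$ for the least size of a $\delta$-cover.

The distance between two individuals is that between their objective vectors. It is measured in the maximum metric, as in [7], or in the Euclidean metric, as in [1]. For $z\in Q$, let $\mathrm{dist}_Q(z)$ be the list of distances from $z$ to the other members of $Q$, in increasing order. Lists are compared lexicographically.

Algorithm 1 is the selection of RADEMO with an optional *boundary rule*, modeled on the treatment of extreme solutions in NSGA-II [4]. The initial individuals are assigned distinct ages arbitrarily.

**Algorithm 1** (choice of the individual to be removed from $Q$)

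1. If the boundary rule is used, let $E$ contain, for each objective, the oldest member of $Q$ with the best value. Otherwise let $E=\emptyset$.
2. Among the members of $Q\setminus E$, consider those dominated by the most members of $Q$.
3. Return one of them with smallest $\mathrm{dist}_Q$, breaking ties uniformly at random.

**Algorithm 2** (RADEMO with crossover probability $p_c$)

1. Start with a population $P$ of $\mu$ individuals, and repeat steps 2–4.
2. With probability $p_c$, draw $u,v\in P$ and $i\in\{0,\dots,n\}$ independently and uniformly, and set $y=u_1\dots u_iv_{i+1}\dots v_n$.
3. Otherwise, create $y$ by mutating a uniformly drawn member of $P$.
4. Let $Q=P\cup\{y\}$, choose $z\in Q$ by Algorithm 1, and set $P=Q\setminus\{z\}$.

*Standard bit mutation* flips each bit independently with probability $1/n$. *One-bit mutation* flips one uniformly chosen bit. Our statements hold for both unless one is named. Time is counted in generations, each of which evaluates one search point.

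With $p_c=0$, the maximum metric, standard bit mutation, and no boundary rule, this is the algorithm of [7]. With $p_c=0$, the Euclidean metric, and no boundary rule, it coincides on our functions with the steady-state SPEA2 of [1].

To define these functions, split $x$ into $d$ consecutive blocks of lengths $n_1,\dots,n_d$. Let $c_j(x)$ be the number of 1-bits in block $j$. A *block function* has the $m=2d$ objectives
$$f(x)=\bigl(\varphi_1(c_1(x)),\psi_1(c_1(x)),\dots,\varphi_d(c_d(x)),\psi_d(c_d(x))\bigr),$$
where each $\varphi_j$ is strictly increasing and each $\psi_j$ is strictly decreasing. No search point dominates another, so step 2 of Algorithm 1 has no effect. The Pareto front is a product of $d$ discrete curves of arbitrary shape and spacing.

The $m$-objective OneMinMax function $\mathrm{OMM}_m$ [15] is the case $n_j=N=n/d$, $\varphi_j(c)=c$, and $\psi_j(c)=N-c$. For it, $\delta$-approximations and $\delta$-covers are the same, and for integer $\delta$
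$$M_\delta=\left\lceil\frac{N+1}{2\delta+1}\right\rceil^{d}.$$
The upper bound is given by a product grid. For the lower bound, note that no individual covers two count vectors whose entries are all multiples of $2\delta+1$.

We call $P$ *spanning* if, for every block, one member is all zeros and one member is all ones in that block. Equivalently,
$$D(P):=\sum_{j=1}^d\Bigl(n_j-\max_{x\in P}c_j(x)+\min_{x\in P}c_j(x)\Bigr)$$
is zero. Always $D(P)\le n$.

## 3 Approximation of High-Dimensional Pareto Fronts

Throughout this section, $f$ is a block function, the initial population is arbitrary, and $\mu\ge M_\delta+m$. We set
$$\alpha=\begin{cases}2\lceil\log_2m\rceil&\text{for the maximum metric,}\\ 2\sqrt m\,\lceil\log_2m\rceil&\text{for the Euclidean metric.}\end{cases}$$

Let $K$ be the number of different distances between objective vectors. For the maximum metric, each distance is a difference of two values of one objective, so $K\le(n+1)^2$. The same bound holds for the Euclidean metric on $\mathrm{OMM}_m$, where squared distances are even integers of size at most $2n^2$. In all cases $K\le(n+1)^m$.

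We first describe what the selection optimizes. Under the boundary rule, a spanning population stays spanning. From then on $E$ never changes and never contains the offspring. In this situation, and also when $E=\emptyset$, let $\sigma(P)$ be the sorted list of the distances of all pairs in $P$ that are not contained in $E$. Let $r(P)$ be its first entry and $t(P)$ the multiplicity of that entry.

**Lemma 1.** *Assume that the boundary rule is not used or that $P$ is spanning. Then the next population maximizes $\sigma$ among all $Q\setminus\{z\}$ with $z\notin E$. In particular, $\sigma$ does not decrease.*

*Proof.* Of two different sorted lists of equal length, the smaller one has more copies of the least value whose multiplicities differ. Removing $z\notin E$ deletes from $\sigma(Q)$ exactly the entries of $\mathrm{dist}_Q(z)$. Hence $\mathrm{dist}_Q(z)<\mathrm{dist}_Q(z')$ if and only if $\sigma(Q\setminus\{z\})>\sigma(Q\setminus\{z'\})$. Removing the offspring is allowed and gives back $P$. ∎

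A large hole in the population need not be reachable by a single crossover. The next lemma shows that a slightly smaller hole then is.

**Lemma 2.** *Let $P$ be spanning. If every crossover offspring of two members of $P$ is within maximum distance $r$ of some member of $P$, then $P$ is an $r\lceil\log_2m\rceil$-cover.*

*Proof.* Fix a search point $w$. For a set $I$ of consecutive blocks, let $e(I)$ be the least maximum distance between $w$ and a member of $P$, taking only the objectives of $I$ into account.

For a single block $j$, take one parent that is all ones and one that is all zeros in this block. A suitable cut gives an offspring $y$ with $c_j(y)=c_j(w)$. Some member of $P$ is within $r$ of $y$, so $e(\{j\})\le r$.

Now let $J$ directly follow $I$. Take parents attaining $e(I)$ and $e(J)$, and cut between $I$ and $J$. On $I\cup J$, the offspring is within $\max\{e(I),e(J)\}$ of $w$. Passing to a nearby member of $P$ gives
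$$e(I\cup J)\le\max\{e(I),e(J)\}+r.$$
Repeated halving yields $e(\{1,\dots,d\})\le(1+\lceil\log_2d\rceil)r=r\lceil\log_2m\rceil$. ∎

Call a generation *open* if its population is spanning but is not an $\alpha\delta$-cover. Holes may reappear after they have been filled, so we count the open generations over the entire run.

**Lemma 3.** *Let $p_c>0$. With or without the boundary rule, the expected total number of open generations is $O(K\mu^3n\log\mu/p_c)$.*

*Proof.* Consider an open generation, and write $r=r(P)$ and $t=t(P)$. Since $|E|\le m$, the population contains $M_\delta+1$ individuals of which at most one is in $E$. Two of them are covered by the same point of a smallest $\delta$-cover. Therefore $r\le2\delta$ for the maximum metric, and $r\le2\sqrt m\,\delta$ for the Euclidean metric.

It follows that $P$ is not an $r\lceil\log_2m\rceil$-cover. By Lemma 2, some crossover offspring has maximum distance greater than $r$ from every member of $P$. Its Euclidean distances are at least as large. We call the creation of such an offspring a *success*. Whatever the history, a success has probability at least
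$$p=\frac{p_c}{\mu^2(n+1)}.$$

After a success, no member of $Q\setminus E$ has a distance below $r$ in its list. Algorithm 1 thus removes one with the most distances equal to $r$. Each of the $t$ pairs at distance $r$ has a member in $P\setminus E$, so at least $t/\mu$ of these pairs disappear. The offspring creates no new one. Hence either $r$ increases, or $t$ drops to at most $(1-1/\mu)t$.

By Lemma 1, from the first open generation on, $r$ never decreases, and $t$ never increases while $r$ is unchanged. As $t<\mu^2$, there are $O(\mu\log\mu)$ successes per value of $r$, and $O(K\mu\log\mu)$ in total. The expected number of successes is at least $p$ times the expected number of open generations, which proves the claim. ∎

It remains to show that the population is spanning often enough. Under the boundary rule this is a standard hill-climbing argument.

**Theorem 1.** *Let $f$ be a block function, $\mu\ge M_\delta+m$, and $0<p_c<1$ constant. For RADEMO with the boundary rule and either metric, the expected total number of generations in which the population is not an $\alpha\delta$-approximation is $O(\mu n\log n+K\mu^3n\log\mu)$. This is $O(\mu^3n^3\log\mu)$ if the maximum metric is used or if $f=\mathrm{OMM}_m$.*

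*Proof.* The boundary rule ensures that $D$ never increases. For each block, fix a member with the most and a member with the fewest 1-bits there. Flipping just one 0-bit of that block in the former, or just one 1-bit in the latter, decreases $D$. These are $D$ disjoint events, each of probability at least $(1-p_c)/(e\mu n)$.

Summing the waiting times, the population becomes spanning after $O(\mu n\log n)$ expected generations, and it remains so. Lemma 3 accounts for all later generations. ∎

For example, for constant $m$ and $\varepsilon$, a population of size $O(\varepsilon^{-d})$ approximates the $(N+1)^d$ points of the front of $\mathrm{OMM}_m$ within $\varepsilon N$. No smaller order of population size can do so.

Without the boundary rule, extreme individuals can be lost. The Euclidean metric, however, always rewards moving them outward.

**Theorem 2.** *Let $f$ be a block function, $\mu\ge M_\delta+m$, and $0<p_c<1$ constant. For RADEMO with the Euclidean metric and no boundary rule, the expected total number of generations in which the population is not an $\alpha\delta$-approximation is $n^{O(m\mu)}$. This is polynomial for constant $\mu$.*

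*Proof.* Suppose that $P$ is not spanning. By symmetry, assume that a member $x$ with the largest value of $c_j$ has a 0-bit in block $j$. With probability $\Omega(1/(\mu n))$, the offspring $y$ arises from $x$ by flipping just this bit.

Then $y$ is strictly farther than $x$ from every other member of $P$, so $\sigma(Q\setminus\{x\})>\sigma(P)$. By Lemma 1, $\sigma$ strictly increases. It never decreases, and it takes at most $(n+1)^{d\mu}$ values. Hence the expected number of non-spanning generations is $O(\mu n(n+1)^{d\mu})$. Adding the bound of Lemma 3 completes the proof. ∎

To handle large populations with the unmodified selection, we use a special property of one-bit mutation.

**Lemma 4.** *Consider $\mathrm{OMM}_m$ with the Euclidean metric and no boundary rule. A generation that uses one-bit mutation never removes the unique maximizer or the unique minimizer of some $c_j$ in $Q$.*

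*Proof.* Suppose that the unique maximizer $w$ of $c_j$ is removed. The count vectors of parent and offspring have distance 1. Since $w$ belongs to a closest pair of $Q$, another member $w'$ has a count vector within distance 1 of that of $w$. By uniqueness, $c_j(w')=c_j(w)-1$, and their other counts agree.

Every further member $z$ has $c_j(z)\le c_j(w')$, so it is strictly closer to $w'$ than to $w$. As $|Q|\ge3$, we get $\mathrm{dist}_Q(w')<\mathrm{dist}_Q(w)$, a contradiction. Minimizers are symmetric. ∎

**Theorem 3.** *Let $\mu\ge M_\delta+m$, $T=\lceil\mu n\ln(2n)\rceil$, and $0<p_c\le1/(2T)$. RADEMO with the Euclidean metric, one-bit mutation, and no boundary rule reaches an $\alpha\delta$-approximation of $\mathrm{OMM}_m$ in expected time $O(\mu^3n^3\log\mu/p_c)$.*

*Proof.* By Lemma 4, a mutation generation never increases $D$, and it decreases $D$ with probability at least $D/(\mu n)$. After $T$ consecutive mutation generations, the expected value of $D$ is at most $n(1-1/(\mu n))^T\le1/2$.

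Any $T$ consecutive generations contain no crossover with probability at least $1/2$. So, from any state, the population $T$ generations later is spanning with probability at least $1/4$.

Let $P_s$ be the population at time $s$, and let $\tau$ be the first time at which it is an $\alpha\delta$-cover. Then
$$\tfrac14\mathrm E[\tau]\le\sum_{s\ge0}\Pr[s<\tau\text{ and }P_{s+T}\text{ is spanning}].$$
At most $T$ indices $s<\tau$ satisfy $s+T\ge\tau$. For every other index counted on the right, generation $s+T$ is open. The sum is therefore at most $T$ plus the bound of Lemma 3. ∎

## 4 Comparing Crossover to Mutation Alone

On a line, an individual next to a large gap can move into it in small steps. In the plane, the individuals around a hole can block one another. We first construct such populations, and then turn to random initialization and to the choice of the metric.

### 4.1 Jammed Populations

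Consider $\mathrm{OMM}_4$, and identify each individual with its count vector in $B=\{0,\dots,N\}^2$. This preserves maximum distances and divides Euclidean distances by $\sqrt2$, so it does not affect selection.

Call a spanning population $P$ *$L$-jammed* if both of the following hold.

1. Its members have pairwise distances greater than $2L$.
2. For each $x\in P$ and each integer vector $u$ with $0<\|u\|_1<L$ and $x+u\in B$, the sorted list of distances from $x+u$ to $P\setminus\{x\}$ is smaller than that from $x$.

**Lemma 5.** *With or without the boundary rule, a mutation of fewer than $L$ bits leaves the count vectors of an $L$-jammed population unchanged.*

*Proof.* The parent $x$ and the offspring $y$ form the unique closest pair in $Q$. Also $y\notin E$, because $P$ is spanning. If their count vectors agree, one of the two is removed. Otherwise $\mathrm{dist}_Q(y)<\mathrm{dist}_Q(x)$, and $y$ is removed. ∎

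**Theorem 4.** *Let $h\ge2$, $k\ge1$, and $\ell\ge6^4$ be integers, and let $\delta=h\ell$ and $N=kh\delta$. For either metric there is an initial population of size $\mu$, with $M_\delta+4\le\mu\le4k^2h^2$, for which the following holds on $\mathrm{OMM}_4$ when $p_c=0$, with or without the boundary rule.*

- *With one-bit mutation, RADEMO never reaches an $(h\delta/5)$-approximation.*
- *With standard bit mutation, it needs time $2^{\Omega(\ell^{1/4})}$ to do so with probability $1-2^{-\Omega(\ell^{1/4})}$.*

*Proof.* Standard bit mutation flips at least $L$ bits with probability at most $\binom nLn^{-L}\le1/L!$. By Lemma 5, it suffices to construct an $L$-jammed population with $L\ge\lfloor\ell^{1/4}/3\rfloor\ge2$ that is not an $(h\delta/5)$-cover. Put $s=h^2$ and $a=s\ell=h\delta$. Then $N=ka$ and $M_\delta\le k^2s$.

*Maximum metric.* Take all points of $B$ whose first coordinate is a multiple of $\ell$ and whose second is a multiple of $a$. These $(ks+1)(k+1)$ points form a spanning population of admissible size. It is not an $(a/5)$-cover.

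Let $L=\lfloor\ell/3\rfloor$ and consider a move $u$ of a member $x$. If $u_1\ne0$, then $x+u$ has distance less than $\ell$ from a neighbor in the row of $x$, whereas $x$ has nearest-neighbor distance $\ell$.

If $u_1=0$, the distances within the row stay the same. All distances from $x$ to other rows are at least $a$, but one such distance from $x+u$ is less than $a$. In both cases the list becomes smaller, so the population is $L$-jammed.

*Euclidean metric.* Let $L=\lfloor\ell^{1/4}/3\rfloor$. We first choose integers $p,q\in[0.4\ell,0.6\ell]$ with $p+q=\ell$ and
$$|u_1p+u_2q|>L^2/2\qquad\text{for all }u\in\mathbb Z^2\text{ with }0<\|u\|_1<L.\tag{1}$$
There are at most $2L^2$ such vectors $u$. If $u_1=u_2$, the left side is at least $\ell$. Every other $u$ excludes at most $L^2+1$ values of $p$. In total at most $4L^4\le4\ell/81<\ell/5-1$ values are excluded, so a suitable $p$ exists.

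Inscribe in the cell $[0,a]^2$ the tilted square with vertices
$$(sq,0),\quad(a,sq),\quad(sp,a),\quad(0,sp).$$
Divide each side into $s$ equal links and place an individual at every endpoint of a link. All link vectors are signed permutations of $(p,q)$. Their length $r=\sqrt{p^2+q^2}$ satisfies $2L<r<0.8\ell$.

Reflect this cell repeatedly in its sides to fill $[0,N]^2$. Adjacent cells share one vertex, which we count once. The result is a spanning population of admissible size $4k^2s-2k(k-1)$.

Its minimum distance is $r$. Within one cell this is clear. A point that is not a vertex has distance at least $0.4\ell$ from the boundary of its cell, so two such points in different cells are at least $0.8\ell$ apart. A vertex has distance at least $0.4s\ell>r$ from every cell that does not contain it.

Now consider a member $x$ and a move $u$ as in the definition of jamming. Some link vector $w$ leaving $x$ satisfies $\langle u,w\rangle\ge0$:

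- If $x$ is not a vertex, two opposite links leave it.
- If $x$ is a vertex, then $\langle u,\nu\rangle\ge0$ for the inward normal $\nu$ of one of the cells containing $x$. This normal is a positive combination of the two links leaving $x$ in that cell. At $(sq,0)$, for instance, $q(p,q)+p(-q,p)=(0,r^2)$. The other vertices are symmetric.

By (1), we even have $\langle u,w\rangle>L^2/2$. Hence
$$\|w-u\|_2^2=r^2-2\langle u,w\rangle+\|u\|_2^2<r^2,$$
so the population is $L$-jammed.

Finally, all members in the first cell satisfy $px_1+qx_2\ge spq$, and thus $\|x\|_\infty\ge spq/\ell\ge0.24a$. Members of other cells have $\|x\|_\infty\ge a$. The origin is therefore not covered within $a/5$. ∎

For fixed $h$, the time is superpolynomial as soon as $\delta=\omega(\log^4n)$. Jamming thus affects even populations that are smaller than the whole front by only a polylogarithmic factor. For $k=1$, the jammed population has additive error $\Omega(n)$.

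### 4.2 Random Initialization

From now on, the initial individuals are independent and uniform. To separate expected runtimes, we need jams that withstand a linear number of bit flips. For the Euclidean metric we obtain them from the following result.

**Theorem (Kahle [8]).** *A square admits non-empty packings of congruent disks that have arbitrarily small density and are locally jammed. That is, no disk can be moved continuously while the other disks and the walls stay fixed.*

**Theorem 5.** *For either metric and every constant $C$, there is a constant $\mu$ with the following property. For infinitely many $n$ there is a $\delta$ with $\mu\ge M_\delta+4$ such that RADEMO with $p_c=0$ needs expected time $n^{\Omega(n)}$ to reach a $C\delta$-approximation of $\mathrm{OMM}_4$. This holds with or without the boundary rule.*

*Proof.* It suffices to find an $L$-jammed population with $L=\Omega(n)$ that is not a $C\delta$-cover. It is the initial population with probability at least $2^{-\mu n}$, so the expected time is at least $2^{-\mu n}L!=n^{\Omega(n)}$. For the maximum metric, the grid from Theorem 4 with $k=1$ and a constant $h\ge\max\{2,5C\}$ has these properties.

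For the Euclidean metric, take a packing of $\mu$ disks from Kahle's theorem. Rescale it so that the admissible positions of centers form $[0,1]^2$, and let $\rho$ be the disk diameter. We may make $\mu\rho^2$ as small as we like.

For every center $\xi$ and every unit direction $u$ that does not point out of $[0,1]^2$ at $\xi$, the center $\zeta$ of some touching disk satisfies $\langle u,\zeta-\xi\rangle>0$. Otherwise the disk could move along $u$. By compactness there is a $\gamma\in(0,1]$ such that we can always achieve
$$\langle u,\zeta-\xi\rangle\ge\gamma\rho.\tag{2}$$
Applying (2) to its extreme centers shows that every component of the contact graph reaches all four sides. In particular $\mu\rho\ge1$, so $\mu\ge1/(\mu\rho^2)$ is large.

*The packing has a large hole.* Divide $[0,1]^2$ into $g^2$ equal cells, where $g=\lfloor4\mu\rho\rfloor+1$. Suppose that each cell midpoint is within maximum distance $1/(4g)$ of a center. A contact path leads from this center out of the open cell, so the open cell contains at least $1/(4g\rho)$ centers. This gives $\mu\ge g/(4\rho)>\mu$, which is impossible. Hence some point has maximum distance more than $1/(4g)\ge1/(20\mu\rho)$ from all centers.

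*The packing can be moved to the grid.* Let $\eta=\gamma/10$. By Dirichlet's simultaneous approximation theorem, there are infinitely many $N$ for which every scaled center $N\xi$ is within Euclidean distance $\eta$ of a point of $B$. Let $P$ consist of these points. It is spanning, and its pairwise distances are at least $\rho N-2\eta$.

Let $L=\lfloor\gamma\rho N/4\rfloor$. Consider the member $x$ near $N\xi$ and an integer vector $u$ with $0<\|u\|_1<L$ and $x+u\in B$. Centers on the sides of the square are rounded to the corresponding sides of $B$, so (2) applies to the direction of $u$. For the resulting $\zeta$,
$$\|N\xi+u-N\zeta\|_2^2\le\rho^2N^2-2\gamma\rho N\|u\|_2+\|u\|_2^2\le\rho^2N^2-\gamma\rho N\le(\rho N-\gamma/2)^2.$$
Thus $x+u$ is within $\rho N-\gamma/2+2\eta<\rho N-2\eta$ of another member. For large $N$, the population is $L$-jammed.

Put $\delta=\lceil N/\sqrt\mu\rceil$. Then $M_\delta\le(\sqrt\mu/2+2)^2\le\mu-4$, since $\mu$ is large. Some point of $B$ has maximum distance at least $N/(20\mu\rho)-1$ from $P$. As $N$ grows, the ratio of this bound to $\delta$ tends to $1/(20\sqrt{\mu\rho^2})$. This exceeds $C$ for a sufficiently sparse packing. ∎

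For $C=8$, Theorems 2 and 5 concern the same function, selection, initialization, and target. Crossover alone makes the difference between polynomial and exponential expected time.

The lower bound comes from exponentially unlikely initial populations. We next show that jamming can also occur with a probability that does not vanish as $n$ grows. Let NOMM (normalized OneMinMax) be the block function with $d=2$, $\varphi_j(c)=c/n_j$, and $\psi_j(c)=1-c/n_j$. It satisfies $M_\delta\le(1/\delta+1)^2$, so Theorems 1 and 2 guarantee an additive error of $O(\mu^{-1/2})$.

**Theorem 6.** *Let $\mu\ge3$ be constant and $n_1=\mu-1$. With probability $\Omega(1)$, RADEMO with the Euclidean metric, one-bit mutation, $p_c=0$, and no boundary rule never reaches a $1/3$-approximation of NOMM. The implied constant depends on $\mu$.*

*Proof.* Put $k=\mu-1$. Call a population a *staircase* if it has one member for each value $c_1=0,\dots,k$, and $c_2$ strictly increases with $c_1$. Its *steps* $\Delta_1,\dots,\Delta_k$ are the consecutive differences of $c_2$.

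A staircase cannot cover both count vectors $(0,n_2)$ and $(k,0)$ within $1/3$. The initial population is a staircase with probability $\Omega(1)$, because its $c_2$-values are distinct with probability $1-o(1)$ and their order is independent of the first blocks.

For large $n$, a flip in the second block makes parent and offspring the unique closest pair, so one of them is removed. The nearest neighbor of a member lies across its shorter adjacent step. Hence:

- An end member moves outward if such a move is offered, and never inward.
- An inner member transfers one unit from one adjacent step to the other if the former is longer by at least 2. It may do so if the difference is 1, which swaps the two lengths. Otherwise it does not move.

These moves preserve the staircase and never shorten its shortest step. The potential $\Psi=\sum_{i\le j}\min\{\Delta_i,\Delta_j\}$ is at most $kn_2$. Swaps leave it unchanged. Outward moves increase it, and so do the other transfers, by concavity of the minimum.

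Call the staircase *regular* if all steps are at least $(1-\frac1{4k})n_2/k$. Suppose that it is not regular. If $\sum_i\Delta_i<(1-\frac1{8k})n_2$, an end member has more than $n_2/(16k)$ bits whose flip moves it outward. Otherwise the mean step exceeds the shortest by more than $n_2/(8k^2)$, so two adjacent steps differ by more than $n_2/(8k^3)$. The member between them has at least that many bits whose flip shortens the longer step.

In both cases $\Psi$ increases with probability $\Omega(1)$. So there is a constant $b$ such that $bn$ mutations in the second block make the staircase regular with probability at least $1/2$. The first $bn$ mutations all fall in the second block with probability $(1-k/n)^{bn}=\Omega(1)$.

It remains to show that a regular staircase rejects all flips in the first block. Measure distances in units of one such flip. Then all steps lie between $7/8$ and $5/4$, and all pairwise distances are at least $\sqrt{1+(7/8)^2}>5/4$.

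The offspring has distance 1 from its parent and at most $5/4$ from the member with the same value of $c_1$. Removing anyone but the offspring leaves one of these two pairs. By Lemma 1, the offspring is removed. Thus the population remains a staircase forever. ∎

### 4.3 The Role of the Metric

Theorems 2 and 3 use the Euclidean metric. The maximum metric can overlook a block entirely, and then crossover does not help.

**Theorem 7.** *Let $n_1=\lceil n^{1/3}\rceil$, $2\le\mu=o(n^{1/12})$, and $0\le p_c\le1$. With probability $1-o(1)$, RADEMO with the maximum metric and no boundary rule needs time $2^{\Omega(n^{1/3})}$ to reach a $1/3$-approximation of NOMM.*

*Proof.* Consider a reference run that makes the same random choices but computes distances from the first two objectives only. Its initial $c_1$-values are distinct with probability $1-O(\mu^2/\sqrt{n_1})=1-o(1)$. They then stay distinct by Lemma 1, whose proof applies to any symmetric distance.

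Adding a fixed mask modulo 2 to all second blocks commutes with mutation and crossover. It affects neither the reference selection nor the initial distribution. So the second block of each individual in the reference run is uniformly distributed. By Hoeffding's inequality,
$$\Pr\left[\left|\frac{c_2}{n_2}-\frac12\right|\ge\frac1{2n_1}\right]\le2e^{-n_2/(2n_1^2)}=2^{-\Omega(n^{1/3})}.$$
With probability $1-o(1)$, no such deviation occurs during the first $2^{\beta n^{1/3}}$ generations, for a small constant $\beta>0$.

On these events the two runs coincide. Pairs with different $c_1$-values have the same distance in both. At most one pair in $Q$ shares its $c_1$-value. If there is one, then in both runs it is the unique closest pair and its two members are tied. The third objective thus stays at $1/2\pm o(1)$, whereas its optimum is 1. ∎

## 5 Discussion and Conclusions

We have analyzed how the density estimator distributes a small population over fronts of dimension greater than one. Table 1 collects the results.

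| Selection | Mutation only | With crossover |
|---|---|---|
| Maximum metric, no boundary rule | fails (4, 5, 7) | fails (7) |
| Euclidean metric, no boundary rule | fails (4, 5, 6) | succeeds (2, 3) |
| Either metric, boundary rule | fails (4, 5) | succeeds (1) |

*Table 1: Results on block functions, with theorem numbers. "Succeeds" means factor $\alpha$ in expected polynomial time under the restrictions stated in Section 3. "Fails" means that no constant factor is guaranteed in polynomial time.*

A mutation places the offspring next to its parent, so the estimator usually chooses between these two. The population can then rearrange itself only by small individual moves. This suffices on bi-objective OneMinMax, but with four objectives the individuals can lock each other in place. Crossover places an offspring directly in a hole, and the estimator makes room for it wherever the population is most crowded.

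Two questions remain unsettled. For the unmodified Euclidean selection with constant crossover probability, our bound is polynomial only for constant $\mu$. By Lemma 3, the missing piece is a proof that the population is spanning often enough. We have also not determined how the mutation-only algorithm behaves on $\mathrm{OMM}_m$ from a typical random start, since Theorem 5 concerns the expectation and Theorem 6 uses unequal blocks.

Finally, the guarantees rely on steady-state selection, on consecutive blocks, and on the absence of dominated solutions. On problems with dominated solutions, an improvement can reduce the distances within the population, so a replacement for Lemma 1 would be needed.
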